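# Precedence-Constrained Min Sum Set Cover with Vanishing Slack: Ratio $m^{1/4+\varepsilon}$ on Every Acyclic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

McClintock, Mestre and Wirth gave an $O(\sqrt m)$ approximation for Precedence-Constrained Min Sum Set Cover (PCMSSC) on $m$ sets, and a conditional lower bound of $m^{1/12-\varepsilon}$. We study the problem when each set may skip a vanishing fraction of its prerequisites.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that works on every acyclic precedence graph. Its ordering costs $O(m^{1/4+\varepsilon})$ times the optimum, and each set is preceded by all but an $m^{-\Omega(\varepsilon^2)}$ fraction of its ancestors. The guarantee extends to threshold constraints, under which the optimum itself may skip a fraction $\beta$ of each set's ancestors. Consequently, on every instance and for all but an $o(1)$ measure of tolerances $\beta$, we obtain an $O(m^{1/4+\varepsilon})$ approximation that violates no constraint. Assuming the Hypergraph Dense versus Random Conjecture, the exponent $1/4$ is optimal in both statements.

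The main tool is an embedding of an arbitrary precedence graph, with the same slack, into an out-tree of constant height. For PCMSSC with no slack, we do not obtain the exponent $1/4$.

**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** min sum set cover, precedence constraints, threshold constraints, log-density, tree embedding

## 1 Introduction

McClintock, Mestre and Wirth [10] showed that PCMSSC has a constant-factor approximation on out-trees of constant height, and is conditionally hard to approximate within a polynomial factor in general. We show how to pass from the general case to the tree case. The price is a factor $m^{1/4+\varepsilon}$ and a small relaxation of the constraints.

**Problem definition.** An instance consists of a family $\mathcal F$ of $m$ sets, with union $U$ of size $n$, and an acyclic relation $\prec$ on $\mathcal F$. The *cost* of a permutation of $\mathcal F$ is $\sum_{u\in U}\tau(u)$, where $\tau(u)$ is the position of the first set containing $u$. Write $\mathcal P(B)$ for the *ancestors* of $B$, that is, the sets other than $B$ with a directed path to $B$. PCMSSC asks for a cheapest permutation in which every set comes after all of its ancestors.

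We allow more general constraints. Each set $B$ has a *quota* $q(B)\in[0,|\mathcal P(B)|]$. A permutation *meets $q$ with slack $\eta$* if every $B$ comes after at least
$$q(B)-\eta\,|\mathcal P(B)|$$
of its ancestors. It *meets $q$* if it does so with slack $0$. Let $\mathrm{OPT}(q)$ be the least cost of a permutation that meets $q$.

A permutation is *$\beta$-feasible* if it meets the quotas $(1-\beta)|\mathcal P(B)|$, and $\mathrm{OPT}_\beta$ is the corresponding optimum. Thus PCMSSC is the case $\beta=0$.

### 1.1 Application

PCMSSC was introduced to model the ordering of software tests that depend on one another [10]. Quotas model dependencies with redundancy. For example, a test may need a database to be sufficiently populated by earlier tests, without needing any particular one of them. Our algorithm is suited to such settings. It is not suited to those in which every prerequisite is indispensable.

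### 1.2 Theoretical context

The bounds $O(\sqrt m)$ and $m^{1/12-\varepsilon}$ of [10] were recently extended to partial covers and decision trees [12]. The upper bound for PCMSSC can be lowered to $\tilde O(m^{1/3})$ with the Partial Red-Blue Set Cover algorithm of Chlamtáč, Makarychev and Vakilian [4], by treating items as blue elements and prerequisites as red ones.

The exponent $1/4$ is the *log-density threshold* for Min $k$-Union [3]. In that problem, all sets are equally valuable, so any dense sub-family is useful. With a coverage objective, a dense sub-family may be worthless. We therefore construct a single structure that represents every sub-family at once.

**Key sub-problem definition.** For $R\subseteq U$, let $\mathrm{cov}(\mathcal A,R)$ be the items of $R$ covered by $\mathcal A\subseteq\mathcal F$. The *density* of a non-empty $\mathcal A$ is $\Delta(\mathcal A,R)=|\mathrm{cov}(\mathcal A,R)|/|\mathcal A|$. A sub-family $\mathcal A$ *meets $q$ with slack $\eta$* if
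$$|\mathcal P(B)\cap\mathcal A|\ge q(B)-\eta|\mathcal P(B)|\qquad\text{for all }B\in\mathcal A.$$
Given non-empty $R$, an *$(\alpha,\eta)$ density algorithm* returns a sub-family that meets $q$ with slack $\eta$. Its density must be at least $1/\alpha$ times that of every non-empty sub-family that meets $q$.

### 1.3 Our results

Fix $\varepsilon\in(0,1]$, and let
$$K=\lceil 8/\varepsilon\rceil,\qquad \delta=1/K^2.$$
Hidden constants, and the degrees of polynomials, may depend on $\varepsilon$.

▶ **Theorem 1.** *There is a deterministic polynomial-time algorithm that, for every acyclic relation and all quotas $q$, returns a permutation that meets $q$ with slack $m^{-\delta}$ and costs $O(m^{1/4+\varepsilon})\cdot\mathrm{OPT}(q)$.*

The theorem places no restriction on the depth, degrees or width of the graph. For almost every tolerance, the slack can be removed.

▶ **Corollary 2.** *There is a deterministic polynomial-time algorithm that, given an instance and $\beta\in[0,1]$, returns a $\beta$-feasible permutation. For each instance, its cost is $O(m^{1/4+\varepsilon})\cdot\mathrm{OPT}_\beta$ for all $\beta$ outside a set of measure at most $m^{-\delta}(1+\log_2m)$.*

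▶ **Theorem 3.** *Assume Conjecture 11. For fixed $\beta\in[0,1)$ and $\varepsilon>0$, no polynomial-time algorithm always returns a $\beta$-feasible permutation of cost $O(m^{1/4-\varepsilon})\cdot\mathrm{OPT}_0$.*

The exceptional set in Corollary 2 depends on the instance and may contain $\beta=0$. Our results therefore fall short of settling PCMSSC as originally posed: without slack, its exponent remains between $1/4$ (conditionally) and $1/3$.

Our main contribution is the tree embedding, Theorem 5. The greedy reduction and the tree algorithm adapt arguments of [10], and the lower bound adapts those of [3, 4, 10].

## 2 Reduction to maximizing density

Given an $(\alpha,\eta)$ density algorithm $D$, we run the greedy scheme of [10].

```
Algorithm 1
1: π ← empty sequence;  R ← U
2: while R ≠ ∅ do
3:     A ← D(R)
4:     append the sets of A not yet in π, in topological order
5:     R ← R \ cov(A, R)
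6: append the remaining sets, in topological order
7: return π
```

▶ **Lemma 4.** *Algorithm 1 returns a permutation that meets $q$ with slack $\eta$ and costs at most $4\alpha\cdot\mathrm{OPT}(q)$.*

**Proof.** The family $\mathcal F$ meets $q$ and covers $R$, so every iteration covers a new item. A set $B$ appended in line 4 comes after all of $\mathcal P(B)\cap\mathcal A$. A set appended in line 6 comes after all of its ancestors. This proves feasibility.

For the cost, we use the histogram argument of [6, 10]. Suppose iteration $i$ starts with $r_i$ uncovered items, receives a sub-family of size $a_i$, and covers $x_i=r_i-r_{i+1}$ items. The cost is at most $\sum_i a_ir_i$.

Every prefix of an optimal permutation meets $q$. Hence its first $s$ sets cover at most $\alpha s x_i/a_i$ of these $r_i$ items. It follows that at least $r_i/2$ items have optimal cover time greater than $h_i=a_ir_i/(2\alpha x_i)$.

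Plot the optimal cover times in non-increasing order on $(0,n]$. The plot has height at least $h_i$ on $(r_{i+1}/2,\,r_i/2]$. These intervals are disjoint, so
$$\mathrm{OPT}(q)\ge\sum_i \frac{h_ix_i}{2}=\frac1{4\alpha}\sum_i a_ir_i.\qquad ◀$$

## 3 An algorithm for maximizing density

We assume that $m$ exceeds a sufficiently large constant depending on $K$. Smaller instances are solved by enumeration.

### 3.1 Cells

Each set spreads one unit of weight evenly over its ancestors. That is, for $Q\subseteq\mathcal F$, let
$$w_B(Q)=\frac{|\mathcal P(B)\cap Q|}{|\mathcal P(B)|},$$
with $w_B=0$ if $B$ has no ancestors. The *load* that $W\subseteq\mathcal F$ places on a set $A$ is
$$d_W(A)=\sum_{B\in W}w_B(\{A\}).$$
Thus $\sum_A d_W(A)\le|W|$.

A *level set* of $W$ is a family $\{A:d_W(A)\ge z\}$ with $z>0$. There are at most $m+1$ distinct level sets. Each is precedence closed, because every ancestor of $A$ has load at least that of $A$.

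For $X,Y\subseteq\mathcal F$, a power of two $\lambda\in[1,2m^2]$, and $\kappa\in(0,1]$, define
$$Q(X,Y,\lambda)=\{A:d_X(A)\le\lambda\, d_Y(A)\},$$
$$N(X,Y,\lambda,\kappa)=\{B\in X: w_B(Q(X,Y,\lambda))\ge\kappa\}.$$
Informally, $Q$ contains the prerequisites that are characteristic of $Y$, and $N$ contains the sets that rely on them.

A *derivation of length $s$ from $W$* is a sequence $X_0=W,X_1,\dots,X_s$. Each $X_i$ with $i\ge1$ must be a singleton subset of $W$, or equal $N(X_a,X_b,\lambda,\kappa)$ for some $a,b<i$. We call the members of a derivation *cells*. They are all subsets of $W$.

Let $\ell_W(X)$ be the least length of a derivation from $W$ containing $X$, or $\infty$ if there is none. Concatenating derivations gives
$$\ell_W(Y)\le\ell_W(X)+\ell_X(Y).\tag{1}$$
As $\kappa$ varies, $N(X,Y,\lambda,\kappa)$ takes at most $m+1$ values. So for constant $s$, the cells with $\ell_W(X)\le s$ can be listed in polynomial time.

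### 3.2 Embedding in an out-tree

Let $s_K=1$, and $s_j=K^2(s_{j+1}+1)$ for $j=K-1,\dots,1$. Build a rooted tree $\mathcal T$ as follows.

- The children of the root form level $0$. They are the pairs $(\mathcal F,\mathcal C)$, where $\mathcal C$ is a level set of $\mathcal F$.
- A node $(W,\mathcal C)$ at level $j<K-1$ has a child $(X,\mathcal C')$ for every non-empty cell $X$ with $\ell_W(X)\le s_{j+1}$ and every level set $\mathcal C'$ of $X$.
- A node $(W,\mathcal C)$ at level $K-1$ has one *terminal* child labelled $B$ for every $B\in W$.

The node $(W,\mathcal C)$ *buys* $\mathcal C$ and costs $|\mathcal C|$. Each terminal costs $1$, and the root costs $0$. For a terminal $v$, let $\mathcal C(v)$ be the union of the families bought on its path from the root.

The tree has height $K+1$ and is built in polynomial time. It depends only on $\prec$, and not on the items or the quotas.

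▶ **Theorem 5.** *For every non-empty $\mathcal O\subseteq\mathcal F$, there is a subtree of $\mathcal T$ that contains the root, costs $O(m^{1/4+\varepsilon})|\mathcal O|$, and has, for each $B\in\mathcal O$, a terminal $v$ labelled $B$ with*
$$w_B\big(\mathcal O\setminus\mathcal C(v)\big)\le m^{-\delta}.\tag{2}$$

The proof occupies Sections 3.3 to 3.5. We divide $\mathcal O$ recursively among nested cells. For most prerequisites, the geometric mean of their loads along a chain of cells is almost at least their load in the solution. Such a prerequisite can then be bought cheaply at some level of the chain. Different prerequisites may need different levels, but one hierarchy serves them all.

### 3.3 Dividing a solution among cells

Let $\theta_j=j/K$. A *piece* is a pair $(W,P)$ with $\varnothing\ne P\subseteq W$. The cell $W$ is known to the algorithm, whereas $P$ is a part of the unknown solution.

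▶ **Lemma 6.** *For every non-empty $P_0\subseteq\mathcal F$, there is a tree of pieces with levels $0,\dots,K$ and root $(\mathcal F,P_0)$. Its level-$K$ pieces have the form $(\{B\},\{B\})$, and there are at least $\frac34|P_0|$ of them. Every piece $(W,P)$ at a level $j<K$ satisfies the following.*

**(a)** *Its children $(W',P')$ have pairwise disjoint parts $P'\subseteq P$, and $\ell_W(W')\le s_{j+1}$.*

**(b)** *Every non-empty cell $Y$ with $\ell_W(Y)\le s_{j+1}+1$ has*
$$|Y\cap P|\le m^{\delta}\,|P|\,(|Y|/|W|)^{\theta_j}.$$

**(c)** *Every child $(W',P')$ has*
$$|P'|\ge\frac{|P|}{4K}\,(|W'|/|W|)^{\theta_{j+1}}.$$

**Proof.** The root satisfies (b), since $\theta_0=0$.

Let $(W,P)$ be at level $j-1$, where $1\le j\le K-1$. Start with $Z=P$. While $|Z|\ge|P|/(4K)$, choose a non-empty cell $X$ with $\ell_W(X)<\infty$ that maximizes the score
$$|X\cap Z|\cdot|X|^{-\theta_j}\cdot m^{-\ell_W(X)/s_j}.$$
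Create the child $(X,X\cap Z)$, and remove $X$ from $Z$.

The cell $W$ has score $|Z||W|^{-\theta_j}\ge|Z|/m$. A cell with $\ell_W(X)>s_j$ has score less than $|Z|/m$. So the chosen $X$ meets $Z$ and has $\ell_W(X)\le s_j$, which gives (a) for the parent. Comparing the scores of $X$ and $W$ gives (c) for the parent.

To verify (b) for the child, let $Y$ be non-empty with $\ell_X(Y)\le s_{j+1}+1$. By (1),
$$\frac{\ell_W(Y)-\ell_W(X)}{s_j}\le\frac{s_{j+1}+1}{s_j}=\delta.$$
When $X$ was chosen, the score of $Y$ was at most that of $X$. Hence
$$|Y\cap Z|\le m^\delta|X\cap Z|\,(|Y|/|X|)^{\theta_j}.$$
Since $Y\subseteq X$, this is (b).

A piece $(W,P)$ at level $K-1$ receives a child $(\{B\},\{B\})$ for every $B\in P$. Here (a) is immediate, and (c) follows from $|P|\le|W|$.

Each level discards at most $|P_0|/(4K)$ sets, so at least $\frac34|P_0|$ sets reach level $K$. ◀

The next lemma is the source of the exponent $1/4$.

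▶ **Lemma 7.** *Every path $(W_0,P_0),\dots,(W_K,P_K)$ in this tree satisfies*
$$\prod_{j=0}^{K-1}\left(\frac{|W_j|}{|P_j|}\right)^{1/K}\le m^{1/4+2/K}.$$

**Proof.** Let $L_i=\log_m(|W_i|/|W_{i+1}|)$. These numbers are non-negative and sum to $1$. Property (b) with $Y=W_{i+1}$ gives $|P_{i+1}|\le m^{\delta-\theta_iL_i}|P_i|$. Since $|W_K|=|P_K|$,
$$\log_m\frac{|W_j|}{|P_j|}\le\sum_{i=j}^{K-1}\big(\delta+(1-\theta_i)L_i\big).$$
The average of the right-hand side over $j=0,\dots,K-1$ is at most
$$K\delta+\sum_{i=0}^{K-1}\Big(\theta_i+\frac1K\Big)(1-\theta_i)L_i\le\frac1K+\frac14+\frac1K.\qquad ◀$$

### 3.4 Comparing loads

Let $(W',P')$ be a child of the level-$j$ piece $(W,P)$. Call a set $A$ with $d_{P'}(A)>0$ *exceptional* for this child if
$$\frac{d_P(A)}{d_{P'}(A)}>m^{3\delta}\left(\frac{|W|}{|W'|}\right)^{1/K}\left(\frac{d_W(A)}{d_{W'}(A)}\right)^{\theta_j}.\tag{3}$$
If exceptional sets carried much load, the sets relying on them would form a cell that violates (b).

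▶ **Lemma 8.** *The exceptional sets have total load*
$$\sum_{A\text{ exceptional}} d_{P'}(A)\le 16K^2(1+\log_2m)\,m^{-2\delta}|P'|.$$

**Proof.** Write $\theta=\theta_j\le1-1/K$ and $\rho=|W'|/|W|$. If $d_{P'}(A)>0$, then $1/m\le d_{W'}(A)\le d_W(A)\le m$. So there is a power of two $\lambda\in[1,2m^2]$ with
$$\lambda/2<d_W(A)/d_{W'}(A)\le\lambda.$$
There are at most $2(1+\log_2m)$ such powers. Fix one, and let $E$ be the exceptional sets assigned to it. Then $E\subseteq Q:=Q(W,W',\lambda)$.

Let $Y_\kappa=N(W,W',\lambda,\kappa)$. Counting the load on $Q$ gives
$$\kappa|Y_\kappa|\le\sum_{B\in W}w_B(Q)=\sum_{A\in Q}d_W(A)\le\lambda\sum_{A}d_{W'}(A)\le\lambda|W'|.$$
By (a), $\ell_W(Y_\kappa)\le s_{j+1}+1$. Hence (b) yields
$$|Y_\kappa\cap P|\le m^\delta|P|(\lambda\rho/\kappa)^\theta,$$
which also holds if $Y_\kappa$ is empty. Integrating over $\kappa$,
$$\sum_{A\in Q}d_P(A)=\sum_{B\in P}w_B(Q)=\int_0^1|Y_\kappa\cap P|\,d\kappa\le K m^\delta|P|(\lambda\rho)^\theta,$$
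where we used $\int_0^1\kappa^{-\theta}d\kappa=1/(1-\theta)\le K$.

By (3), every $A\in E$ has $d_P(A)>\frac12m^{3\delta}\rho^{-1/K}\lambda^\theta d_{P'}(A)$. Therefore
$$\sum_{A\in E}d_{P'}(A)\le2Km^{-2\delta}|P|\rho^{\theta+1/K}\le8K^2m^{-2\delta}|P'|,$$
where the last step is (c). Summing over $\lambda$ completes the proof. ◀

### 3.5 Buying prerequisites

Let $\Lambda=m^{1/4+7/K}$.

▶ **Claim 9.** *For every non-empty $P_0\subseteq\mathcal O$, there is a subtree of $\mathcal T$ containing the root whose non-terminal nodes cost at most $K\Lambda|\mathcal O|$, and which has a terminal satisfying (2) for at least half of the sets $B\in P_0$.*

**Proof of Theorem 5.** Apply Claim 9 repeatedly, taking $P_0$ to be the sets of $\mathcal O$ that still lack a suitable terminal. At most $1+\log_2m$ rounds are needed. Take the union of the resulting subtrees, keeping one suitable terminal per set. Its cost is at most
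$$\big(K\Lambda(1+\log_2m)+1\big)|\mathcal O|=O(m^{1/4+8/K})|\mathcal O|.\qquad ◀$$

**Proof of Claim 9.** Take the tree of pieces from Lemma 6, and let $\bar d=|P_0|/|\mathcal O|$. For each piece $(W,P)$ at levels $0,\dots,K-1$, buy the level set
$$\mathcal C=\Big\{A:\ d_W(A)\ge\frac{\bar d}{\Lambda}\cdot\frac{|W|}{|P|}\Big\}.\tag{4}$$
By (a), these choices map the tree of pieces into $\mathcal T$, with the level-$K$ pieces mapped to terminals.

*Cost.* The total load of $W$ is at most $|W|$, so $|\mathcal C|\le\Lambda|P|/\bar d$. The parts $P$ on one level are disjoint. Each of the $K$ levels therefore costs at most $\Lambda|P_0|/\bar d=\Lambda|\mathcal O|$.

*Which prerequisites are bought.* Call $A\in\mathcal O$ *light* if $d_{P_0}(A)<m^{-2\delta}\bar d$. Consider a path $(W_0,P_0),\dots,(W_K,P_K)$ with $W_K=P_K=\{B\}$. Let $A\in\mathcal P(B)\cap\mathcal O$ be neither light nor exceptional for any piece on this path. We show that $A$ is bought on the path.

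Write $d_j=d_{W_j}(A)$. Then $d_0\ge\dots\ge d_K=d_{P_K}(A)>0$. Multiply the negations of (3) along the path. Since $3\delta K=3/K$ and $|W_0|/|W_K|=m$, we obtain
$$\frac{d_{P_0}(A)}{d_K}\le m^{4/K}\prod_{j=0}^{K-1}\Big(\frac{d_j}{d_{j+1}}\Big)^{j/K}=m^{4/K}\prod_{j=1}^{K-1}\Big(\frac{d_j}{d_K}\Big)^{1/K}.$$
Inserting the factor $(d_0/d_K)^{1/K}\ge1$ and multiplying by $d_K$ gives
$$d_{P_0}(A)\le m^{4/K}\prod_{j=0}^{K-1}d_j^{1/K}.\tag{5}$$
Suppose that $A$ is bought nowhere on the path. Then (4), (5) and Lemma 7 give
$$d_{P_0}(A)<m^{4/K}\cdot\frac{\bar d}{\Lambda}\cdot m^{1/4+2/K}=m^{-1/K}\bar d\le m^{-2\delta}\bar d.$$
So $A$ is light, a contradiction.

*Counting what is missed.* Let $v_B$ be the terminal of a set $B$ that reaches level $K$. We have shown that only light and exceptional sets contribute to $w_B(\mathcal O\setminus\mathcal C(v_B))$.

The light sets receive total load at most $|\mathcal O|m^{-2\delta}\bar d=m^{-2\delta}|P_0|$ from $P_0$. For the exceptional sets, sum Lemma 8 over the pieces on levels $1,\dots,K$. Together,
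$$\sum_Bw_B\big(\mathcal O\setminus\mathcal C(v_B)\big)\le\big(1+16K^3(1+\log_2m)\big)m^{-2\delta}|P_0|.$$
For large $m$, this is at most $m^{-\delta}|P_0|/4$. So at most $|P_0|/4$ of these terminals violate (2). Since at least $\frac34|P_0|$ sets reach level $K$, the claim follows. ◀

### 3.6 Solving the out-tree instance

Delete from $\mathcal T$ every terminal $v$ whose label $B$ has
$$|\mathcal P(B)\cap\mathcal C(v)|<q(B)-m^{-\delta}|\mathcal P(B)|.$$
For a subtree $S$ of the remaining tree, let $c(S)$ be its cost. Let $f_R(S)$ be the number of items of $R$ covered by the labels of its terminals.

The next lemma is a weighted form of the out-tree argument in [10]. A *solution at $v$* is either empty or a subtree rooted at $v$.

▶ **Lemma 10.** *Given a node $v$ of height less than $\sigma$, items $R$, and a price $p>0$, we can find in polynomial time a solution $S$ at $v$ such that every solution $S^*$ at $v$ has*
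$$\sigma f_R(S)-p\,c(S)\ge f_R(S^*)-p\,c(S^*).$$

**Proof.** If $v$ has no children, return whichever of $\varnothing$ and $\{v\}$ has the larger left-hand side.

Otherwise, visit the children in any order. For the $i$th child, compute $S_i$ recursively with parameter $\sigma-1$, on the items $R_i\subseteq R$ left uncovered by $S_1,\dots,S_{i-1}$. Let $S=\{v\}\cup\bigcup_iS_i$, so that $f_R(S)=\sum_if_{R_i}(S_i)$.

Let $S^*$ be non-empty, with parts $S_i^*$ at the children. Summing the inductive guarantees and subtracting $p\,c(\{v\})$ from both sides gives
$$(\sigma-1)f_R(S)-p\,c(S)\ge\sum_if_{R_i}(S_i^*)-p\,c(S^*).$$
An item of $R$ missed by $S$ belongs to every $R_i$. Hence $\sum_if_{R_i}(S^*_i)\ge f_R(S^*)-f_R(S)$, which gives the required inequality. Returning the better of $S$ and $\varnothing$ also handles $S^*=\varnothing$. Each node is visited once. ◀

**Proof of Theorem 1.** Given non-empty $R$, apply Lemma 10 at the root with $\sigma=K+2$, for every power of two $p\in[1/(2c(\mathcal T)),\,n]$. Among the resulting subtrees with $f_R(S)>0$, take one maximizing $f_R(S)/c(S)$. Return the family $\mathcal A$ of all sets that are bought in $S$ or label its terminals. Then $\Delta(\mathcal A,R)\ge f_R(S)/c(S)$.

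The family $\mathcal A$ meets $q$ with slack $m^{-\delta}$. Indeed, a bought set has all of its ancestors in $\mathcal A$, since level sets are precedence closed. A terminal's label has enough ancestors in $\mathcal A$, since that terminal was not deleted.

Let $\mathcal O$ be a densest sub-family meeting $q$. A terminal $v$ with label $B\in\mathcal O$ that satisfies (2) is not deleted, because
$$|\mathcal P(B)\cap\mathcal C(v)|\ge|\mathcal P(B)\cap\mathcal O|-m^{-\delta}|\mathcal P(B)|\ge q(B)-m^{-\delta}|\mathcal P(B)|.$$
So Theorem 5 provides a solution $S^*$ at the root with
$$p^*:=\frac{f_R(S^*)}{c(S^*)}\ge\frac{\Delta(\mathcal O,R)}{O(m^{1/4+\varepsilon})}.$$
One of our prices lies in $[p^*/2,p^*)$. For that price, the right-hand side in Lemma 10 is positive. Hence $f_R(S)/c(S)>p^*/(2K+4)$.

We thus have an $(O(m^{1/4+\varepsilon}),m^{-\delta})$ density algorithm, and Lemma 4 applies. ◀

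**Proof of Corollary 2.** Let $\eta=m^{-\delta}$. If $\beta<\eta$, return a topological order. Otherwise, apply Theorem 1 to the quotas for tolerance $\beta-\eta$. The result is $\beta$-feasible and costs $O(m^{1/4+\varepsilon})\cdot\mathrm{OPT}_{\beta-\eta}$.

The function $g(\beta)=\log_2(\mathrm{OPT}_\beta/n)$ is non-increasing, with values in $[0,\log_2m]$. Hence
$$\int_\eta^1\big(g(\beta-\eta)-g(\beta)\big)\,d\beta=\int_0^\eta g-\int_{1-\eta}^1g\le\eta\log_2m.$$
The integrand is non-negative. So $\mathrm{OPT}_{\beta-\eta}\le2\,\mathrm{OPT}_\beta$ for all $\beta\in[\eta,1]$ outside a set of measure at most $\eta\log_2m$. ◀

## 4 Hardness of approximation

We use the following case of the Hypergraph Dense versus Random Conjecture of Chlamtáč, Dinitz and Makarychev [3], stated for randomized algorithms. It is a hypergraph analogue of the assumption in [10]. Dhawan, Mao and Wein [5] show that low-degree polynomial tests fail on planted instances with these parameters.

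▶ **Conjecture 11.** *Fix an integer $r\ge3$ and $\zeta>0$. No randomized polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $N$ vertices.*

- **Random:** *each edge is present independently with probability $N^{2-r}$.*
- **Dense:** *an arbitrary hypergraph in which some $\lfloor\sqrt N\rfloor$ vertices span at least $N^{1-\zeta}$ edges.*

Our reduction combines the vertex copies of [10] with the random items of [4]. Taking $r$ large makes the gap survive any fixed tolerance.

**Proof of Theorem 3.** We may assume $\varepsilon<1/4$. Let
$$\zeta=\varepsilon/2,\qquad j=\lceil2/\zeta\rceil,\qquad r=\lceil2j/(1-\beta)\rceil,$$
$$\lambda=\lceil\sqrt N\rceil,\qquad t=\lfloor N^{1-\zeta}\rfloor,\qquad L=\lfloor N^{3/2-2\zeta}\rfloor.$$
A random hypergraph has between $t$ and $N^2$ edges with high probability (whp). If the input has more than $N^2$ edges, we answer "dense".

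Otherwise, create $\lambda$ *vertex sets* for each vertex, each containing only a dummy item $0$. For each edge, create an *edge set* containing $\lceil\ln^2N\rceil$ independent uniform samples from $\{1,\dots,t\}$. The ancestors of an edge set are the $r\lambda$ vertex sets of its vertices. For large $N$, we have $m\le2N^2$. Any fixed collection of $t$ edge sets covers $\{1,\dots,t\}$ whp.

Run the supposed algorithm, and answer "dense" exactly when its permutation costs at most $tL/2$.

*Dense case.* Schedule the vertex sets of the $\lfloor\sqrt N\rfloor$ special vertices, followed by $t$ edge sets that they span. Whp, these $O(N)$ sets cover every item, so $\mathrm{OPT}_0=O(tN)$. The algorithm's cost is then $O(tN^{3/2-2\varepsilon})=o(tL)$.

*Random case.* Let $x=\lceil2L/((1-\beta)\lambda)\rceil=\Theta(N^{1-2\zeta})$. For a fixed set $X$ of $x$ vertices, the expected number of edges with at least $j$ vertices in $X$ is
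$$\mu\le x^jN^{r-j}N^{2-r}=O(N^{2-2\zeta j})=O(N^{-2}).$$
The probability that there are at least $x$ such edges is at most $\mu^x$. Since $N^x\mu^x=o(1)$, whp every $X$ has fewer than $x$ such edges.

Consider the first $L$ sets of any $\beta$-feasible permutation. Call a vertex *heavy* if at least $(1-\beta)\lambda/2$ of its vertex sets appear in this prefix. There are at most $x$ heavy vertices.

An edge set in the prefix has at least $(1-\beta)r\lambda$ ancestors there. Vertices that are not heavy supply at most half of that number. So the edge has at least $(1-\beta)r/2\ge j$ heavy vertices.

The prefix therefore contains fewer than $x$ edge sets, and covers $O(x\ln^2N)=o(t)$ items. Whp the cost is at least $(1-o(1))tL$.

Our answer is correct whp in both cases, contradicting Conjecture 11. ◀

The proof also applies to randomized algorithms that succeed with constant probability, since we can repeat them and keep the cheapest feasible output. Thus the exponent in Corollary 2 cannot be lowered either. Running such an algorithm with a random tolerance in $[0,1/2]$ would contradict the case $\beta=1/2$.

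## 5 Related work

The log-density framework was introduced by Bhaskara et al. [1] for Densest $k$-Subgraph. Chlamtáč, Dinitz and Makarychev [3] used it to give an $O(m^{1/4+\varepsilon})$ approximation for Min $k$-Union. Our operation $N(X,Y,\lambda,\kappa)$ is a weighted relative of their neighbourhood steps. Buying prerequisites of high degree in advance also appears in [3, 4]. Here these purchases are made throughout a hierarchy of cells, and are analysed together through inequality (5).

The choice of pieces by increasing exponent $\theta_j$ is modelled on the Harder–Narasimhan filtration [9]. In scheduling, its closest analogue is Sidney's decomposition into pieces of decreasing density [11].

The tree problem of Section 3.6 is a density version of Group Steiner Tree [2, 8]. Lemma 10 follows [10], except that it visits the children in a fixed order, as in the locally greedy algorithm of Fisher, Nemhauser and Wolsey [7].

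It remains open whether PCMSSC without slack, or Red-Blue Set Cover, has an $O(m^{1/4+\varepsilon})$ approximation. Our argument bounds the fraction of each set's prerequisites that is missed. It does not show that the union of the missed prerequisites is cheap.
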